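# Exponentially Long Attractors and Transients of Quenches in the Random Regular $k$-XOR-SAT Problem with $3\le d\le k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backtracking dynamical cavity method describes attractors of bounded length and a bounded part of the paths leading to them. Maier, Behrens and Zdeborová applied it to the synchronous greedy quench on random $d$-regular $k$-XOR-SAT instances. This paper determines how long the attractors and transients of these instances can be when $3\le d\le k$. With high probability over the hypergraph, and for all couplings, the longest limit cycle in which at most a fixed fraction $\rho$ of the $n$ nodes move has length $2^{\Theta(\rho n)}$ for odd $d$, and $2^{\Theta(\rho n/\log(2/\rho))}$ for even $d$. For even $d$, some trajectories need $2^{\Theta(n)}$ steps to reach a fixed point, and deciding whether a given trajectory reaches one is PSPACE-hard on a typical instance. For $d>k\ge3$ the lower bounds hold after a small fraction of the couplings is changed. The initial configurations in the lower bounds are constructed rather than drawn at random.

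## 1 Introduction

Methods from statistical physics now describe both the solutions of random constraint satisfaction problems and the simple algorithms that search for them. The *backtracking dynamical cavity method* (BDCM) [2] counts the trajectories that enter a limit cycle of length $c$ within $p$ steps, for $p$ and $c$ fixed as the size $n$ grows. Maier, Behrens and Zdeborová [1] extended it to hypergraphs. They studied the quench on $d$-regular $k$-XOR-SAT, in which every variable with a majority of violated clauses flips at once. The same rule is known as parallel bit flipping in coding theory [3].

For $k=2$ all limit cycles have length at most two [4], so small values of $c$ account for every attractor. For $k\ge3$, the simulations in [1] depend strongly on the parity of $d$. For $d=4$ they end in fixed points, or in cycles where a fraction of order $1/n$ of the nodes move. For $d=3$ they show long cycles, whose length is reported to grow linearly in $n$ when $k=3$. This raises the question of how much of the transition graph of a typical instance lies beyond bounded, or even polynomial, $p$ and $c$.

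Our first contribution answers this for the cycle length, up to constants in the exponent, when $3\le d\le k$. Almost every hypergraph has limit cycles of length $2^{\Theta(n)}$, for every choice of couplings. If only a fraction $\rho$ of the nodes may move, the exponent is of order $\rho n$ for odd $d$ and $\rho n/\log(2/\rho)$ for even $d$. This is a rigorous parity effect. The long cycles have at least the entropy of the fixed points, and the same energies, up to $O(\rho)$.

Our second contribution concerns the path length $p$. For even $d$ in the same range, the basin of the fixed points has exponential depth, and membership in it is PSPACE-hard on a typical instance. For odd $d$ the same holds with fixed points replaced by cycles whose length divides a certain constant. These results concern suitably chosen initial configurations, and do not determine what happens from a uniformly random one.

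Long orbits and universal computation are known for *designed* networks. Examples are Hopfield networks with large or asymmetric weights [5, 6], majority networks with block-sequential updates [7], and other local rules on designed graphs [8, 9]. For random networks, exponential cycle lengths are predicted by mean-field arguments in dense asymmetric models [10], and attractor lengths of a sparse directed neuronal model are studied rigorously in [11]. In our setting neither the hypergraph nor the couplings can be designed, and the machine must be written into the initial configuration. We know of no earlier exponential lower bound for this deterministic quench on random instances.

Several ingredients come from earlier work. Driving majority gates by clocks, and protecting the clocks by replication, is the strategy of [7]. Gluing compatible trajectories is formalized in [8]. We also use the classical planar crossover [12], the depth-first search argument of [13], and a standard weight enumerator computation [14]. The new steps are to build the machine as a hypertree, to drive it for even degree, where no hypertree oscillates by itself, and to show that the logarithmic cost of doing so is unavoidable.

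Section 2 fixes the notation and proves a bound for even degree. Section 3 builds the machine, and Section 4 places it inside a random instance. The theorems are stated and proved in Section 5. The estimates on random hypergraphs are in the appendices.

## 2 Quenches on Hypergraphs

### 2.1 Notation

**Hypergraphs.** The *incidence graph* of a hypergraph joins each hyperedge to its nodes. A *hypertree* is a hypergraph whose incidence graph is a tree, and a *leaf* is a node of degree one. Hyperedges of size one and two are called *singletons* and *edges*, and singletons may be repeated. The *excess* $\operatorname{ex}(\Gamma)$ of a graph $\Gamma$ is its number of edges minus its number of vertices.

**The random instance.** Let $G=(V,E)$ be a uniformly random simple $d$-regular $k$-uniform hypergraph with $n$ nodes and $m=nd/k$ hyperedges. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$ with $d,k$ fixed.

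In the configuration model every node has $d$ *slots*, and the slots are partitioned uniformly into groups of $k$. The result is simple with probability bounded away from zero, and is then distributed as $G$ [15]. It therefore suffices to prove w.h.p. statements in that model.

**Dynamics.** Each hyperedge $a$ has a coupling, or *sign*, $J_a=\pm1$. In a configuration $\mathbf x\in\{\pm1\}^V$ its value is $y_a=J_a\prod_{i\in a}x_i$, and it is *violated* if $y_a=-1$. The energy is $e(\mathbf x)=-\frac1m\sum_a y_a$.

In one step of the quench, node $i$ flips if and only if $\sum_{a\ni i}y_a<0$. Equivalently, $a$ sends to $i$ the *message* $J_a\prod_{j\in a\setminus i}x_j$, and the sum of the messages is the *field* of $i$. The node takes the sign of its field, and keeps its state if the field is zero. This is the rule of [1]. We use it for hyperedges of any size.

**Observables.** A *rattler* of a limit cycle is a node that is not constant on it. Let $c_{\max}(\rho)$ be the largest length of a limit cycle with at most $\rho n$ rattlers, and put

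$$
\varphi_d(\rho)=\begin{cases}\rho & d\text{ odd},\\[2pt] \rho/\log(2/\rho) & d\text{ even}.\end{cases}
$$

A fixed point always exists and can be found in polynomial time: flip one unstable node at a time, which lowers the energy at each flip.

### 2.2 Constraints on the Attractors

**Small $d$ or $k$.** For $k=2$ the quench is a symmetric threshold network, so its cycles have length at most two [4]. For $d\le2$ no node of a satisfied hyperedge flips. The values $y_a$ are then constant after $m$ steps, and the cycles again have length at most two. From now on $d,k\ge3$.

**Even degree.** For even $d$, the tie-breaking rule restricts where rattlers can occur.

**Lemma 1.** *Let $d$ be even, and consider a limit cycle of length $c$ on any $d$-regular hypergraph with any signs. Let $\Gamma$ be the incidence graph between the rattlers and the hyperedges that contain at least two rattlers. Then every vertex of $\Gamma$ has degree at least two, and $c\le 2^{1+8\operatorname{ex}(\Gamma)}$.*

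*Proof.* Let a rattler have degree $s$ in $\Gamma$. Its other $d-s$ hyperedges send constant messages, whose sum $h$ has the parity of $s$. The rattler flips in both directions, so $|h|<s$. This excludes $s\le1$. For $s=2$ it forces $h=0$, and the rattler flips exactly when both of its hyperedges in $\Gamma$ are violated.

Suppose a hyperedge contains exactly two rattlers, both of degree two in $\Gamma$. If it were ever satisfied, neither rattler would flip again. So it is always violated.

Call a vertex of degree at least three *branching*. By the above, a rattler with no branching vertex within distance two flips at every step. Any other rattler is branching, or lies in a branching hyperedge, or shares a hyperedge of degree two with a branching rattler. The number of these other rattlers is at most

$$
\sum_{u\text{ branching}}(1+\deg u)\le 4\sum_{u}(\deg u-2)=8\operatorname{ex}(\Gamma).
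$$

Their states and the parity of the time determine the configuration. ∎

## 3 Computing with the Quench

A *network* is a finite $d$-regular signed hypergraph whose hyperedges have size at most three. In a *driven* network the signs may depend on time. We first compute with a driven path, and then replace the drive by additional nodes.

### 3.1 Periodic Signals from Hypertrees

Let $P\ge2$ be a power of two, and let $\sigma:\mathbb Z\to\{\pm1\}$ be $P$-periodic. A *source* for $\sigma$ is a finite driven hypertree together with a $P$-periodic trajectory, with the following properties.

- All hyperedges have size at most three. Singletons have $2$-periodic signs, and all other signs are constant.
- One node $s$, the *output*, has degree $d-1$ and state $x_s(t)=\sigma(t)$. All other nodes have degree $d$.
- The trajectory obeys the update rule whatever messages one additional hyperedge sends to $s$.

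**Lemma 2.** *Every $P$-periodic sequence has a source.*

*Proof.* If all $d-1\ge2$ hyperedges of $s$ send $\sigma(t+1)$ at time $t$, they outvote the additional one. So it suffices to build one branch that sends this message, and to attach $d-1$ copies of it to $s$.

For $2$-periodic $\sigma$, the branch is a singleton. A time shift of a source is again a source. If $\sigma_1$ and $\sigma_2$ have sources, then so does their product. Its branch is a hyperedge $\{s,s_1,s_2\}$ of sign $+1$, where $s_j$ is the output of a source for $\sigma_j(t+1)$.

Put $(D\sigma)(t)=\sigma(t)\sigma(t+2)$ and $\mathcal V_q=\{\sigma: D^q\sigma\equiv1\}$. Over $\mathbb F_2$ we have $(1+X^2)^{P/2}=1+X^P$. Hence $\mathcal V_1\subset\dots\subset\mathcal V_{P/2}$ runs from the $2$-periodic to the $P$-periodic sequences. We use induction on $q$.

Let $\sigma\in\mathcal V_{q+1}$. The operator $D$ acts separately on even and odd times. Using products and shifts, we may therefore assume that $\sigma(t)=1$ for odd $t$. The sequence $\gamma(t)=\sigma(t-1)\sigma(t+1)$ lies in $\mathcal V_q$, so it has a source, with output $g$.

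The branch is a hyperedge $\{s,b,g\}$ of sign $+1$, where $b$ is a new node with $d-1$ singletons. At odd times their signs sum to $d-1$. At even times they sum to $0$ if $d$ is odd, and to $-1$ if $d$ is even. Prescribe $x_b(t)=\sigma(t-1)$. The message to $s$ is then $x_b(t)\gamma(t)=\sigma(t+1)$, as required.

It remains to check the update of $b$. At odd $t$ its field is at least $d-2>0$, and $x_b(t+1)=\sigma(t)=1$. At even $t$ we have $x_b(t)=1$ and $\gamma(t)=1$, so its field is $\sigma(t)$ for odd $d$ and $\sigma(t)-1$ for even $d$. In both cases its next state is $\sigma(t)$. ∎

### 3.2 A Path that Simulates Cellular Automata

An *automaton* $\Phi$ is a nearest-neighbour cellular automaton over a finite alphabet, acting on words of length $N$ with fixed boundary symbols. A Turing machine confined to $N$ cells is an example. The alphabet may contain a distinguished *stop symbol*. A word is *stopped* if its last cell holds that symbol.

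**Lemma 3.** *For every automaton $\Phi$ there is a power of two $P$ with the following property. For each $N$ there are a driven network with $P$-periodic signs and an injective encoding $\iota$ of words as its configurations. The network consists of a path on the nodes $2,\dots,8M+1$, where $M=O(N)$, and of singletons. Write $o=8M+1$, and start from $\iota(z)$ at time $0$.*

1. *If $\Phi(z)$ is not stopped, the configuration at time $P$ is $\iota(\Phi(z))$, and $x_o=+1$ throughout.*
2. *If $\Phi(z)$ is stopped, then $x_o$ changes from $+1$ to $-1$ within $P$ steps.*
3. *The edges $\{4j+1,4j+2\}$, and one singleton at each end, have constant sign $+1$. If $d$ is even, the other singletons of $o$ sum to $+2$ at all odd times.*

*Proof.* Write states and messages as bits, with $0$ for $+1$ and $1$ for $-1$. We first work on the infinite path $\mathbb Z$, where every node has $d-2$ singletons.

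*Two modes.* Let $\lambda=1$ for odd $d$ and $\lambda=2$ for even $d$. A node is *open* when its singletons sum to $-\lambda$, and *closed* when they sum to $+\lambda$. The update rule gives two facts.

- An open node with bit $0$ takes the OR of its two path messages.
- A closed node takes the bit $0$ if at least one of its path messages is $0$.

Unless stated otherwise, nodes are closed and edges have sign $+1$.

*A layer.* Suppose that all bits are zero, except for bits $z_u$ at the nodes $u$ of $8\mathbb Z$, or of $8\mathbb Z+4$. Perform the following four steps at all these nodes $u$ in parallel.

| Step | Open nodes | Negative edges | Effect |
|---|---|---|---|
| 1 | $u\pm1$ | none | $z_u$ moves to $u\pm1$ |
| 2 | $u\pm2$ | $\{u,u+1\}$ | the copies move to $u\pm2$ |
| 3 | any subset of $\{u-3,u+3\}$ | none | each copy moves on or is erased |
| 4 | $u+4$ | any edges at $u+4$ | $u+4$ takes the OR of its messages |

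After each step all closed nodes have bit $0$. Indeed, in step 2 the node $u$ receives $z_u$ and $\neg z_u$. In every other case, a closed node is joined by a positive edge to a neighbour with bit $0$. The layer therefore leaves

$$
f(z_u)\vee f'(z_{u+8})
$$

at $u+4$, and zeros elsewhere. Here $f$ and $f'$ are arbitrary functions of one bit, chosen separately for each $u$. The edges $\{4j+1,4j+2\}$ are never negative, and odd nodes are open only at even times.

*A round.* Regard the bit at node $8i$ as a register $r_i$, and let $I$ be a set of pairwise nonadjacent indices. In a first layer, write at node $8i+4$ the bit $r_{i+1}$ if $i\in I$, and the bit $r_i$ otherwise. A second layer can then restore $r_i$ for $i\notin I$, while executing any instructions

$$
r_i\leftarrow f(r_{i-1})\vee f'(r_{i+1}),\qquad i\in I .
$$

So in one round of eight steps, a register can be cleared, copied from a neighbour, or set to the NAND of its two neighbours. We write $\uparrow$ for NAND.

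*Circuits.* Keep data in every fourth register. Consider five consecutive registers $a,u,w,v,b$ with data in $a$ and $b$, and run

$$
u\leftarrow a,\quad v\leftarrow b,\quad w\leftarrow u\uparrow v,\quad u\leftarrow a\uparrow w,\quad v\leftarrow w\uparrow b,\quad w\leftarrow u\uparrow v .
$$

The register $w$ holds $a\uparrow b$ after three rounds and $a\oplus b$ after six, and it can be copied to either end. Three XOR operations exchange $a$ and $b$. Thus adjacent data registers can be exchanged, copied, cleared and combined by NAND. Any fixed Boolean circuit can therefore be evaluated inside a long enough block of data registers, and disjoint blocks can work in parallel.

*The automaton.* Give each cell a block of constant length, starting from $r_1$. Encode the symbols by nonzero bit strings and the boundary symbol by zeros. The encoding $\iota$ stores each symbol in its block and sets all other bits to zero.

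To perform one step of $\Phi$, copy symbols between the blocks $(1,2),(3,4),\dots$, and then between $(2,3),(4,5),\dots$. Compute the new symbol in each block. Write into one extra data register $r_M$, to the right of the last block and otherwise unused, whether the new word is stopped. Then clear all work registers. This takes a number of rounds independent of $N$. Add at least one idle round, so that the number of steps is a power of two $P$.

The nodes $\le1$ always have bit $0$, and so do the nodes $\ge 8M+1$ as long as $r_M=0$. If $r_M$ becomes $1$, then $o$ copies it in the next step, before any node to its right changes. We may therefore cut the edges $\{1,2\}$ and $\{8M+1,8M+2\}$, and replace them by singletons of sign $+1$. ∎

### 3.3 Removing the Drive

For each hyperedge of the path with a time-dependent sign $\sigma$, set the sign to $+1$ and add to the hyperedge the output of a new source for $\sigma$. By Lemma 2 the messages to the path are unchanged.

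The only time-dependent signs left are alternating signs of singletons. Replace each such singleton by a positive edge to a new node, called a *metronome*, whose initial state is the initial sign. Join each metronome by $d-1$ further edges to new nodes, called *ports*. As long as these edges are violated, the metronome flips at every step and reproduces the drive.

**Odd degree.** Give each port $d-1$ singletons whose signs sum to zero, and let its edge be violated at time $0$. Both ends of the edge flip, so it stays violated forever. The resulting network is a hypertree with constant signs. For odd $d$ we only use automata without a stop symbol.

**Even degree.** By Lemma 1 a hypertree has no rattlers, so cycles are needed. We extend the hypertree in three steps.

1. Replace the constant end singleton of $o$ by an edge of sign $-1$ to a new node $\theta$, the *trigger*. Join $\theta$ to two new ports.
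2. Add a cycle of edges of even length, the *ring*. Join every port to the ring by a path of edges, its *line*. The lines are disjoint, have a common length, and end at distinct nodes in one colour class of the ring.
3. The trigger and all nodes of the ring and the lines now lie in two or three edges. Complete their degrees with singletons whose signs sum to $0$ or to $+1$, respectively.

The lengths and attachment points are otherwise arbitrary.

The ring, the trigger and the two lines of the trigger form a connected bipartite graph $\mathcal K$ of minimum degree two. Give its edges the sign $+1$, and start it in the proper two-colouring with $x_\theta=-1$. Start the other line nodes arbitrarily. Choose the signs of the remaining line edges and port edges so that they are violated at time $0$.

**Lemma 4.** *For either parity, the resulting network simulates $\Phi$ in the following sense. There is an injective encoding $\iota$ such that $P$ steps take $\iota(z)$ to $\iota(\Phi(z))$ whenever $\Phi(z)$ is not stopped. If $d$ is even, no $\iota(z)$ is a fixed point, and if $\Phi(z)$ is stopped then the trajectory from $\iota(z)$ ends in a fixed point.*

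*Proof.* Extend the encoding of Lemma 3 by the initial states of the added nodes. The odd case follows from the construction, so let $d$ be even.

While $x_o=+1$, the message from $o$ to $\theta$ cancels the singletons of $\theta$. The trigger, the metronomes, and all nodes of the ring and the lines then flip at every step, and the edges between them stay violated.

At even times $\theta$ sends $+1$ to $o$, as the replaced singleton did. At odd times the field of $o$ is nonnegative whatever $\theta$ sends, so the state $+1$ is kept. The path therefore evolves as in Lemma 3 up to the first time $t^*$ with $x_o=-1$, and $t^*$ is odd if it exists. This proves the first claims.

Suppose that $t^*$ exists. By step 3, the field of a node of $\mathcal K$ is always at least the sum of the states of any two of its neighbours in $\mathcal K$. This has two consequences.

- If one colour class of $\mathcal K$ is entirely $+1$, then the other class is entirely $+1$ one step later. So every node of $\mathcal K$ is $+1$ at least every second step.
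- Two adjacent nodes of $\mathcal K$ that are both $+1$ remain $+1$ forever.

At time $t^*$ we have $x_\theta=+1$, and the field of $\theta$ is $-2+1+1=0$. So at time $t^*+1$ the trigger and its two ports are all $+1$. By the two consequences and connectivity, all of $\mathcal K$ eventually stays at $+1$.

After the nodes of $\mathcal K$ are deleted, the incidence graph of the network is a forest. By Lemma 1 the limit cycle has no rattlers. ∎

## 4 Networks inside Random Instances

The *padding* of a network adds $k-|a|$ new leaves to each hyperedge $a$. A *copy* of a hypergraph in $G$ is its image under a map that is injective on nodes and sends hyperedges to hyperedges. A copy need not be induced.

### 4.1 Properties of the Hypergraph

Put $\Delta=\max(d,k)$. A *dependency* is a set of hyperedges that covers every node an even number of times. The dependencies form a vector space over $\mathbb F_2$. The next two lemmas are proved in Appendix A.

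**Lemma 5.** *There is a constant $C_0$ such that w.h.p. every subgraph $\Gamma$ of the incidence graph of $G$ with $1\le v\le n/\Delta$ vertices has $\operatorname{ex}(\Gamma)\le C_0v/\log(n/v)$.*

**Lemma 6.** *Let $3\le d\le k$. There is $\delta>0$ such that w.h.p. the space of dependencies has dimension at most $3\log_2n$, and every nonempty dependency has at least $\delta n$ hyperedges.*

A *piece* is a $k$-uniform hypertree with degrees at most $d$ and with the following distinct marked nodes:

- an *entry*, of degree at most $d-1$;
- two *exits*, which are leaves of the same hyperedge;
- possibly further leaves, called *terminals*.

The *chain* of pieces $T_1,\dots,T_L$ is obtained by identifying one exit of $T_i$ with the entry of $T_{i+1}$ for each $i<L$. The next lemma is proved in Appendix B.

**Lemma 7.** *For every $B$ there are $\varepsilon_0,\beta>0$ with the following property. Fix $\varepsilon\in(0,\varepsilon_0]$, and let $T_1,\dots,T_L$ be pieces with at most $B$ nodes each, chosen independently of $G$.*

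*(a) If there are no terminals and $L\le\varepsilon n$, then w.h.p. $G$ contains a copy of the chain.*

*(b) If $d\ge4$ and $L\le\beta\varepsilon n/\log(1/\varepsilon)$, then w.h.p. $G$ contains a copy of the chain extended by a ring and by lines from all terminals. These are as in steps 2 and 3 of Section 3.3, with all hyperedges padded. The ring has length at most $13\varepsilon n$, and the lines have length at most $3\log(1/\varepsilon)$.*

*In both cases a randomized polynomial-time algorithm finds the copy w.h.p.*

**Proposition 8.** *Let $d,k\ge3$, and let $\Phi$ be an automaton, without a stop symbol if $d$ is odd. There are $\kappa,\rho_0>0$ such that the following holds w.h.p. for each fixed $\rho\in(0,\rho_0]$. The hypergraph $G$ contains a padded copy of a network with at most $\rho n$ nodes that simulates $\Phi$ on $N=\lfloor\kappa\varphi_d(\rho)n\rfloor$ cells. The copy is found in randomized polynomial time.*

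*Proof.* Split the padded hypertree of Section 3.3 at the edges $\{4j+1,4j+2\}$. These edges carry no source. Once padded, each consists of the node $4j+1$ and $k-1\ge2$ further nodes, two of which we mark as exits. Each piece contains four path nodes with their sources, so its size is bounded by a constant $B=B(\Phi,d,k)$.

The left end singleton forms a first piece. For even $d$, the trigger is the entry of a last piece, with exits in one of its singletons, and all ports are terminals. For odd $d$, the last exits lie in the right end singleton, and there are no terminals.

There are $L=O(N)$ pieces. Lemma 7 gives a network with at most $B\varepsilon n$ nodes for odd $d$, and at most $(13+4B\beta)\varepsilon n$ nodes for even $d$. Take $\varepsilon$ to be a small constant multiple of $\rho$, and then take $\kappa$ small. ∎

### 4.2 Freezing the Rest of the Instance

**Lemma 9.** *Let $3\le d\le k$. There are $\rho_0,C_1>0$ such that the following holds w.h.p. for each fixed $\rho\in(0,\rho_0]$. Suppose that $G$ contains a padded copy of a network with at most $\rho n$ nodes, and let $\xi$ be a configuration of the network. Let $\mathbf J$ be any couplings on $G$, and let $\mathbf x^*$ be a fixed point. Then one can compute in polynomial time a configuration $\mathbf x$ whose trajectory has these properties:*

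- *the network nodes flip exactly as in the network started from $\xi$;*
- *no other node ever flips;*
- *the energy stays within $C_1\rho$ of $e(\mathbf x^*)$.*

*As $\mathbf x^*$ ranges over a set $\mathcal F$ of fixed points, there are at least $2^{-C_1\rho n}|\mathcal F|$ such configurations.*

*Proof.* Let $W$ be the set of hyperedges that meet the padded copy, so $|W|\le kd^2\rho n$.

We first choose a set $Z\subset E\setminus W$ of pairwise disjoint hyperedges such that $E\setminus Z$ contains no nonempty dependency. While such a dependency exists, add to $Z$ one of its hyperedges that is outside $W$ and disjoint from those already chosen. Each addition lowers the dimension of the remaining dependencies by one. By Lemma 6 there are at most $3\log_2n$ additions. Each is possible because $|W|+3kd\log_2n<\delta n$ when $\rho_0$ is small.

Let $W'$ consist of $W$ and all hyperedges that meet a member of $Z$. Prescribe the values $y_a$ on $E\setminus Z$ as follows:

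- on the hyperedges of the copy, use the values of the network in the configuration $\xi$;
- on the other hyperedges of $W'\setminus Z$, use $+1$;
- outside $W'$, use the values in $\mathbf x^*$.

The corresponding equations over $\mathbb F_2$ are linearly independent. Gaussian elimination therefore gives a configuration $\mathbf x$ with these values, whatever $\mathbf J$ is.

Suppose that only network nodes have flipped so far. Then only hyperedges of the copy have changed value. A padding node, or a node in a member of $Z$, has at most one violated hyperedge and does not flip. Any other node outside the network has no more violated hyperedges than in $\mathbf x^*$, and does not flip either. A network node has all its $d$ hyperedges in the copy, so it flips as in the network. Induction on time proves the first two properties. The energy differs from $e(\mathbf x^*)$ by at most $2|W'|/m$.

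Finally, all attainable patterns $(y_a)_{a\in E}$ are attained by the same number of configurations, and at most $2^{|W'|}$ patterns have a given restriction to $E\setminus W'$. This gives the count. ∎

## 5 Application to Attractors and Transients

### 5.1 Overview

Table 1 summarizes the results. The constants $\kappa,K>0$ below depend only on $d$ and $k$. Each theorem holds for all couplings simultaneously. It thus covers the antiferromagnet studied in [1], as well as the ferromagnet and the spin glass.

| Parameters | $c_{\max}(\rho)$ | Exponentially deep, PSPACE-hard basin |
|---|---|---|
| $k=2$ or $d\le2$ | at most $2$ | none |
| odd $d$, $3\le d\le k$ | $2^{\Theta(\rho n)}$ | cycles of length dividing a constant |
| even $d$, $4\le d\le k$ | $2^{\Theta(\rho n/\log(2/\rho))}$ | fixed points |

*Table 1: Longest attractors and deepest basins of a typical instance, for fixed $\rho$.*

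### 5.2 Attractors of the Process

**Theorem 1.** *Let $3\le d\le k$ and fix $\rho\in(0,1]$. W.h.p., for all couplings,*

$$
2^{\kappa\varphi_d(\rho)n}\le c_{\max}(\rho)\le 2^{K\varphi_d(\rho)n}.
$$

*If $d$ is even, then w.h.p., for all couplings, every limit cycle with at most $\kappa\log n$ rattlers has length one or two.*

*Proof.* For the lower bound we may assume that $\rho$ is small, since $c_{\max}$ is nondecreasing and $\kappa$ can be reduced. Let $\Phi$ be a Turing machine that increments an $N$-bit counter modulo $2^N$ forever. It has a periodic word $z$ of period at least $2^N$. Apply Proposition 8, and then Lemma 9 with $\xi=\iota(z)$. The resulting configuration lies on a cycle of length at least $2^N$, and only network nodes move.

The bound $c_{\max}(\rho)\le2^{\rho n}$ is immediate. It suffices for odd $d$, and for even $d$ when $\rho>1/(2d^2\Delta)$.

In the remaining case, consider a cycle with $1\le r\le\rho n$ rattlers. The graph $\Gamma$ of Lemma 1 has at most $r+dr/2\le dr$ vertices. Since $v/\log(n/v)$ is increasing, Lemma 5 gives

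$$
\operatorname{ex}(\Gamma)\le\frac{C_0dr}{\log(n/(dr))}\le\frac{2C_0d\,\rho n}{\log(2/\rho)} .
$$

Lemma 1 now gives the upper bound. If $r\le\kappa\log n$ with $\kappa$ small, the middle expression is less than one. The excess is then zero, and Lemma 1 gives $c\le2$. ∎

For $d=4$, the simulations of [1] find attractors with a bounded mean number of rattlers. By the last statement, an attractor with boundedly many rattlers is w.h.p. a fixed point or a $2$-cycle.

**Theorem 2.** *Let $3\le d\le k$ and fix $\rho\in(0,1]$. W.h.p., for all couplings and every set $\mathcal F$ of fixed points, there are at least $2^{-K\rho n}|\mathcal F|$ limit cycles of length at least $2^{\kappa\varphi_d(\rho)n}$ with at most $\rho n$ rattlers. On each of them the energy stays within $K\rho$ of the energy of a member of $\mathcal F$.*

*Proof.* Again we may assume that $\rho$ is small. In the preceding construction, Lemma 9 gives $2^{-C_1\rho n}|\mathcal F|$ configurations on such cycles. Each cycle contains at most $2^{\rho n}$ of them. ∎

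So the entropy and energies of the fixed points, which are the $(p,c)=(0,1)$ motifs of the BDCM, are reached to any fixed accuracy by attractors that no bounded $c$ can count.

### 5.3 Transients and Prediction

**Theorem 3.** *Let $3\le d\le k$. There is a constant $c_0$, equal to $1$ for even $d$ and to a power of two for odd $d$, with the following property. Let $\mathcal B$ be the set of configurations that reach a limit cycle of length dividing $c_0$. W.h.p., for all couplings:*

1. *Some configuration in $\mathcal B$ has a transient of length at least $2^{\kappa n}$.*
2. *After a randomized polynomial-time preprocessing of $G$, every quantified Boolean formula $\psi$ of length at most $\kappa n$ can be mapped in polynomial time to a configuration that lies in $\mathcal B$ if and only if $\psi$ is true.*

*Proof.* Let $\Phi$ be a Turing machine with two modes. In the first mode it counts from $0$ to $2^N-1$ and accepts. In the second it evaluates a quantified Boolean formula, which takes linear space. On rejection it alternates forever between two states. On acceptance it writes a special symbol in the last cell and then changes nothing. For even $d$, this symbol is the stop symbol.

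Apply Proposition 8 and Lemma 9 with a small fixed $\rho$, so that $N=\Theta(n)$.

For even $d$, Lemma 4 shows that the quench reaches a fixed point exactly when the machine accepts. The encoded configurations visited before that are not fixed points.

For odd $d$, take $c_0=P$. The configurations at multiples of $P$ encode the successive words injectively, so they are eventually constant exactly when the machine accepts. In that case none of them lies on the limit cycle until the final word is reached.

The first mode gives claim 1, and the second gives claim 2. ∎

Deciding quantified Boolean formulas is PSPACE-complete [16], and membership in $\mathcal B$ can be decided in polynomial space by simulation. Moreover, $G$ can be sampled efficiently. So unless $\mathrm{PSPACE}=\mathrm{BPP}$, no polynomial-time algorithm decides membership in $\mathcal B$ for all initial configurations on even three quarters of the antiferromagnetic instances of each size.

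### 5.4 The Case $d>k$

The assumption $d\le k$ enters only through Lemma 6, which lets us realize the prescribed values $y_a$ in Lemma 9. The upper bounds of Theorem 1 therefore hold for all $d,k\ge3$.

For the lower bounds with $d>k\ge3$, take $Z=\emptyset$ and $\mathbf x=\mathbf x^*$ in the proof of Lemma 9. Realize the prescribed values by changing the couplings on $W$. Thus, for every small fixed $\rho$, the lower bound of Theorem 1 holds after at most $kd^2\rho n$ couplings are changed. So does Theorem 3, with $\kappa n$ replaced by $\kappa\varphi_d(\rho)n$ and with the changed couplings depending on $\psi$. We do not prove these lower bounds for unchanged couplings when $d>k$.

## 6 Conclusion

For $3\le d\le k$, the quench on a typical regular XOR-SAT instance can simulate any fixed cellular automaton on a linear number of cells, with constant slowdown. Exhausting its attractors and their basins therefore requires exponential $c$ and $p$. The parity effect seen in [1] persists for the longest cycles. Odd degree allows computation on a hypertree, while even degree requires cycles among the rattlers, which cost a factor $\log(2/\rho)$ in the exponent.

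These results are compatible with the BDCM predictions for random initial configurations, since the constructed trajectories may be rare. In particular, they do not prove the exponential transients that [1] observes from a random start for odd $d$ and $k\ge4$. The entropy of the basin of the long cycles also remains open, as does the case $d>k$ with unchanged couplings.

## Appendix A: Small Subgraphs and Dependencies

Here we label the groups of the configuration model, so that the $nd$ node slots are matched uniformly to $km$ hyperedge slots.

**Proof of Lemma 5.** Fix a set $S$ of $v\le n/\Delta$ vertices of the incidence graph. Reveal the matches of its node slots, of which there are at most $\Delta v$, one at a time. Each lands in $S$ with conditional probability at most $\Delta v/(nd-\Delta v)\le\Delta v/n$.

The probability that $S$ spans at least $v+s$ edges vanishes unless $v+s\le\Delta v$. In that case it is at most

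$$
2^{\Delta v}(\Delta v/n)^{v+s}\le(2\Delta)^{\Delta v}(v/n)^{v+s}.
$$

There are at most $(\mathrm e\Delta n/v)^v$ choices of $S$. With $A_0=\mathrm e\Delta(2\Delta)^\Delta$, the union bound is $A_0^v(v/n)^s$.

Take $C_0=2\log(2A_0)$ and $s=\lfloor C_0v/\log(n/v)\rfloor+1$. Then $(v/n)^s\le(v/n)^{1/2}\mathrm e^{-C_0v/2}$. The total failure probability is at most $\sum_v2^{-v}(v/n)^{1/2}=o(1)$. ∎

**Proof of Lemma 6.** A nonempty dependency $U$ and the nodes it covers span $k|U|$ edges on $v\le(1+k/2)|U|$ vertices. Since $k\ge3$, the excess is at least $v/5$. By Lemma 5, either $v>n/\Delta$ or $\log(n/v)\le5C_0$. In both cases $|U|\ge\delta n$ for a constant $\delta>0$.

The expected number of dependencies of size $w$ is

$$
\binom mw\binom{km}{kw}^{-1}[z^{kw}]\,g(z)^n,\qquad g(z)=\frac{(1+z)^d+(1-z)^d}{2}.
$$

Clarkson's inequality [17] states that $|a+b|^d+|a-b|^d\le2(|a|^{d'}+|b|^{d'})^{d-1}$ for $d\ge2$ and $d'=d/(d-1)$. Hence $g(z)\le(1+z^{d'})^{d-1}$ for $z>0$.

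Let $\omega=w/m\in(0,1)$, and let $H$ be the binary entropy in nats. Choosing $z^{d'}=\omega/(1-\omega)$ bounds the coefficient by $z^{-kw}g(z)^n\le \mathrm e^{(d-1)nH(\omega)}$. We also have

$$
\binom mw\le \mathrm e^{mH(\omega)},\qquad \binom{km}{kw}\ge \frac{\mathrm e^{dnH(\omega)}}{dn+1}.
$$

The expectation is therefore at most $(dn+1)\mathrm e^{(m-n)H(\omega)}\le dn+1$, because $m\le n$. The sizes $0$ and $m$ contribute at most one each. By Markov's inequality there are w.h.p. at most $n^3$ dependencies. ∎

## Appendix B: Embedding Chains, Rings and Lines

We prove Lemma 7 by revealing the configuration model gradually. After appending pieces that consist of one hyperedge, we may assume that $L$ is as large as the lemma allows.

**Probes.** A *probe* of a free slot reveals its $k-1$ partners, which are uniform among the free slots. The probe *hits* the nodes that contain these partners. A node is *untouched* if none of its slots is used, and *intact* if exactly one is used. A probe is *clean* if it hits $k-1$ distinct untouched nodes.

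Suppose that at most $\eta n$ probes are made in total, where $\eta\le1/(2k)$. Then at most $k\eta n$ nodes are touched, and at least $nd/2$ slots stay free. Given the past, each partner lies in a given set of $s$ nodes with probability at most $2s/n$. In particular,

$$
\mathbb P(\text{a probe is not clean}\mid\text{past})\le2k^2\eta. \tag{B.1}
$$

### B.1 Chains

Keep a stack of pairs $(v,i)$, where $v$ is an intact node that can serve as the entry of $T_i$. A *trial* removes the top pair and tries to embed $T_i$ from $v$, with one probe per hyperedge. If the stack is empty, it uses an untouched node and $i=1$.

The trial fails at the first probe that is not clean, and the nodes hit by that probe are removed from the stack. If the trial succeeds and $i<L$, both exits are pushed with index $i+1$. If it succeeds with $i=L$, we stop. That trial and its ancestors then give a copy of the chain.

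The indices on the stack are nondecreasing from bottom to top, and each occurs at most twice. So the stack never has more than $2L$ entries. A success increases its size by at least one, and a failure decreases it by at most $k$.

Suppose that each trial fails with conditional probability at most

$$
q=\frac1{2k+2}.
$$

The drift of the stack size is then at least $1/2$. By Azuma's inequality, the probability of making $5L$ trials while the size stays at most $2L$ is $o(1)$. So the search w.h.p. finishes within $5L$ trials, and we allow it no more.

For part (a), take $\eta=5B\varepsilon$. By (B.1), a trial fails with probability at most $2k^2\eta B$, which is at most $q$ when $\varepsilon_0$ is small.

### B.2 Rings and Lines

For part (b), choose $A\ge1$ with $B\mathrm e^{-A/4}\le q/2$, and put

$$
\ell=\lceil\log_2(A/\varepsilon)\rceil,\qquad Q=\frac{7BdA}{\varepsilon},\qquad \eta=71d\varepsilon+\frac{35BdA\beta}{\log(1/\varepsilon)} .
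$$

For small $\varepsilon_0$ we have $\ell+2\le3\log(1/\varepsilon)$. By choosing $\beta$ and $\varepsilon_0$ small, we make $\eta\ell$ smaller than any required constant, uniformly in $\varepsilon\le\varepsilon_0$.

The ring will use at most $71d\varepsilon n$ probes, and each later trial at most $Q$. The total is therefore at most $\eta n$.

**Docking.** Let $v$ be intact, and let $\mathcal D$ be a set of at least $\varepsilon n$ other intact nodes. A *docking attempt* probes one slot of $v$. It requires one partner to lie in a node $w\in\mathcal D$, and the others to lie in distinct untouched nodes. It then probes all remaining slots of $v$ and $w$, and requires these probes to be clean. It ends as soon as a requirement fails, and uses at most $2d$ probes.

The first partner lies in $\mathcal D$ with probability at least $\varepsilon(d-1)/d\ge3\varepsilon/4$. Given this, the other requirements fail with probability at most $4dk^2\eta\le1/3$. So an attempt succeeds with conditional probability at least $\varepsilon/2$.

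**The ring.** Let $\nu=\lceil\varepsilon n\rceil$. Use Section B.1 to embed one hyperedge followed by $12\nu$ stars. The $j$-th star is an entry $v_j$ with $d-1$ hyperedges. One of them contains the exits, and a leaf $w_j$ of another is called a *dock*. This takes at most $70d\varepsilon n$ probes and creates at most $70\varepsilon n$ docks, counting those in abandoned trials.

The number of later hits on docks is dominated by a binomial variable of mean at most $140k\eta\varepsilon n\le\varepsilon n/2$. At most $\lceil\log n\rceil$ further docks are used below as starting points. So w.h.p. at most $\varepsilon n$ docks ever cease to be intact, and we abandon the construction if this number is exceeded. Each of the following three classes of $2\nu$ docks then always has at least $\varepsilon n$ intact members:

$$
\{w_j: j\le4\nu\text{ even}\},\qquad\{w_j:4\nu<j\le8\nu\text{ even}\},\qquad\{w_j: j>8\nu\text{ odd}\}.
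$$

Make up to $\lceil\log n\rceil$ docking attempts from the first class to the third. W.h.p. one succeeds, say from $w_j$ to $w_{j'}$. Then $v_j,\dots,v_{j'},w_{j'},w_j$ is a ring of even length $j'-j+3\le13\varepsilon n$. All hyperedges at its nodes have been revealed, and those off the ring serve as padded singletons. The docks of the middle class are attached to distinct ring nodes of one colour.

**The lines.** Now run Section B.1 for $T_1,\dots,T_L$ with a new stack. After a piece is embedded, the trial continues at each terminal as follows.

Grow a binary tree of depth $\ell$ from the terminal. To expand a node, probe its $d-1$ free slots, stopping if a probe is not clean. If all are clean, two of the new nodes become its children. Otherwise it has no children. Then make docking attempts from the nodes at depth $\ell$, one at a time, to the intact docks of the middle class, until one succeeds.

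A success gives a line of length $\ell+2$ from the terminal to the ring, with all hyperedges at its nodes revealed. The search uses at most $3d2^\ell\le6dA/\varepsilon$ probes per terminal, so a trial uses at most $Q$ probes.

We abort the trial if a probe hits a node on the stack, the current entry, or a node first touched earlier in this trial. We call this a *collision*, and remove the nodes hit from the stack. In the absence of collisions, every node is still intact when its turn comes.

A trial can fail in four ways.

1. A probe for the piece itself is not clean. This has probability at most $2k^2\eta B$.
2. A collision occurs. This has probability at most $2kQ(2L+kQ+1)/n\le k\eta+o(1)$.
3. At some terminal, more than half of the $2^\ell$ positions at depth $\ell$ are lost. A position is lost only if one of at most $d\ell$ probes at its ancestors is not clean. By (B.1) and Markov's inequality, this has probability at most $4Bdk^2\eta\ell$.
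4. At some terminal, $2^{\ell-1}$ docking attempts all fail. This has probability at most $B(1-\varepsilon/2)^{2^{\ell-1}}\le B\mathrm e^{-A/4}\le q/2$.

The sum is at most $q$ when $\eta\ell$ is small. A failed trial still removes at most $k$ entries from the stack. So the argument of Section B.1 applies, and the chain is w.h.p. completed together with all its lines.

Keep only the hyperedges of the chain and those at nodes of the ring and of its lines. Apart from the intended identifications, each node of a kept hyperedge was untouched when that hyperedge was revealed. The kept hyperedges therefore form the required copy.

On a given hypergraph, label the slots of each node at random. The whole procedure then runs in polynomial time. ∎

## References

[1] A. Maier, F. Behrens, L. Zdeborová. Dynamical cavity method for hypergraphs and its application to quenches in the $k$-XOR-SAT problem. arXiv:2412.14794 (2024).

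[2] F. Behrens, B. Hudcová, L. Zdeborová. Backtracking dynamical cavity method. *Phys. Rev. X* 13 (2023).

[3] M. Sipser, D. Spielman. Expander codes. *IEEE Trans. Inf. Theory* 42 (1996).

[4] E. Goles, J. Olivos. Periodic behaviour of generalized threshold functions. *Discrete Math.* 30 (1980).

[5] P. Orponen. The computational power of discrete Hopfield nets with hidden units. *Neural Comput.* 8 (1996).

[6] S. Muscinelli, W. Gerstner, J. Brea. Exponentially long orbits in Hopfield neural networks. *Neural Comput.* 29 (2017).

[7] E. Goles, P. Montealegre, V. Salo, I. Törmä. PSPACE-completeness of majority automata networks. arXiv:1501.03992 (2015).

[8] M. Ríos-Wilson, G. Theyssier. Intrinsic simulations and universality in automata networks. arXiv:2209.09527 (2022).

[9] R. Casadei, N. Castronuovo, A. Dennunzio, L. Margara. Exact universality of symmetric ternary Boolean rules on cubic graphs. arXiv:2612.36516 (2026).

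[10] T. Toyoizumi, H. Huang. Structure of attractors in randomly connected networks. arXiv:1502.01091 (2015).

[11] W. Just, S. Ahn. Lengths of attractors and transients in neuronal networks with random connectivities. arXiv:1404.5536 (2014).

[12] W. F. McColl. Planar crossovers. *IEEE Trans. Comput.* C-30 (1981).

[13] M. Krivelevich, B. Sudakov. The phase transition in random graphs: a simple proof. *Random Struct. Algorithms* 43 (2013).

[14] T. Richardson, R. Urbanke. *Modern Coding Theory*. Cambridge University Press (2008).

[15] C. Cooper, A. Frieze, M. Molloy, B. Reed. Perfect matchings in random $r$-regular, $s$-uniform hypergraphs. *Combin. Probab. Comput.* 5 (1996).

[16] L. Stockmeyer, A. Meyer. Word problems requiring exponential time. *Proc. 5th ACM STOC* (1973).

[17] J. A. Clarkson. Uniformly convex spaces. *Trans. Amer. Math. Soc.* 40 (1936).
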